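# Can a B-plot show a crossing that is not there? A variation diminishing theorem for two-sample ranks

Claude

*Autonomous unpublished manuscript*

**Summary**

A B-plot estimates the contrast comparison curve of two continuous distributions $F$ and $G$, and its sign changes are read as crossings of $F$ and $G$. We prove that, for all sample sizes, the expected B-plot changes sign no more often than $F-G$. The expected plot is a nonlinear transform of the curve, and the property is special to crossings of zero. Two curves that cross twice can have expected plots that cross three times, and a difference $F-G$ with two peaks can produce three. We also obtain sharp variance bounds for the bars under arbitrary $F$ and $G$. Together, the results give a finite-sample lower confidence bound for the number of crossings in replicated experiments.

**Content**

1. Introduction
2. Preliminaries: notation, contrast comparison curve and mean B-plot
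3. Crossings of the mean B-plot
4. Features that the mean B-plot can create
5. Discussion

Appendix A: Two linear relatives of the mean B-plot
Appendix B: Proofs
References

## 1. Introduction

Graphical two-sample methods are used to describe how two distributions differ. Ćmiel & Ledwina (2025) do this with the contrast comparison curve (CCC) of Ledwina & Zagdański (2024) and its rank estimate, the B-plot. In their interpretation, the zeros of the curve divide the line into ranges of conditional stochastic dominance. The curves in their Figure 2 are themselves averages of simulated estimates. This suggests a question: can the averaged plot contain a crossing that the populations do not have?

For linear smoothers, such questions are answered by total positivity; see Karlin (1968) and Brown et al. (1981), and, for curve estimation, Silverman (1981) and Chaudhuri & Marron (2000). The mean of the empirical ROC curve is linear in the true curve and is covered by that theory. The mean B-plot is not linear, because pooled quantiles depend on both samples.

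The closest finite-sample result that we know is due to Lehmann (1951). It implies that stochastic dominance is inherited by the expected bars, which is the case of no crossing. Ćmiel & Ledwina (2025, Proposition 2) give the exact mean and variance of the bars when $F=G$. For a single data set, Goldman & Kaplan (2018) control errors in statements about the sign of $F-G$ on the original scale. Other results under $F\ne G$, such as those of Pyke & Shorack (1968) and, for the P-P process, Beare & Kaji (2026), are asymptotic. We have not found a result on multiple crossings of the expected pooled rank process.

First, we represent the mean B-plot as an integral over the region between the P-P curve and the diagonal. Second, we prove that it creates no crossings, with no condition beyond continuity. The proof borrows polar forms and knot insertion from spline theory (Boehm 1980; Lane & Riesenfeld 1983; Ramshaw 1989). Third, we show that two natural extensions, both true for the classical linear transforms, are false here. Appendix A describes the linear cases, and Appendix B contains the proofs.

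## 2. Preliminaries: notation, contrast comparison curve and mean B-plot

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from continuous cdf's $F$ and $G$. Put $N=m+n$, $\lambda=m/N$, $\eta=\sqrt{mn/N}$ and $H=\lambda F+(1-\lambda)G$. Define

$$u(p)=F(H^{-1}(p)),\quad v(p)=G(H^{-1}(p)),\quad \Delta=u-v,\quad \mathrm{CCC}(p)=\frac{\Delta(p)}{\sqrt{p(1-p)}},$$

with $\Delta(0)=\Delta(1)=0$. The functions

$$u(p)=p+(1-\lambda)\Delta(p),\qquad v(p)=p-\lambda\Delta(p)$$

are nondecreasing, and $F=u\circ H$, $G=v\circ H$. Conversely, every Lipschitz $\Delta$ that vanishes at 0 and 1 and satisfies $-1/(1-\lambda)\le\Delta'\le1/\lambda$ arises in this way. We call such a $\Delta$ *admissible*.

Let $S_k$ be the number of $X$'s among the $k$ smallest pooled observations. The unweighted and weighted rank processes are

$$\widehat P_N(p)=\frac{S_k-k\lambda}{\eta},\quad k=\lceil Np\rceil,\qquad \mathsf P_N(p)=\frac{\widehat P_N(p)}{\sqrt{p(1-p)}}.$$

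A B-plot shows $\mathsf P_N$ on a grid $p_1<\dots<p_D$, for instance a dyadic one. Write

$$\mu_k=E\widehat P_N(k/N),\qquad \mu=(\mu_1,\dots,\mu_{N-1}),\qquad \mu_0=\mu_N=0 .$$

For a function or a vector, $V(\cdot)$ denotes the number of sign changes, with zeros ignored. Thus $V(\mathrm{CCC})=V(\Delta)=V(F-G)$. On any grid, the mean B-plot has at most $V(\mu)$ sign changes.

Let $b_{j,d}(t)=\binom dj t^j(1-t)^{d-j}$. Let $\pi_j(u,v)$ be the probability that independent $\mathrm{Bin}(m-1,u)$ and $\mathrm{Bin}(n-1,v)$ variables sum to $j$.

**Proposition 1.** *For $1\le k\le N-1$,*

$$\mu_k=N\eta\int_0^1\!\int_0^{\Delta(p)}\pi_{k-1}\bigl(p+(1-\lambda)y,\;p-\lambda y\bigr)\,dy\,dp. \tag{1}$$

The inner integral is signed. The dependence of the kernel on $y$ makes (1) nonlinear in $\Delta$.

## 3. Crossings of the mean B-plot

### 3.1. No crossing is created

Take $0=t_0<t_1<\dots<t_{r+1}=1$ and $\sigma\in\{-1,1\}$. We say that $(F,G)$ *follows the pattern* $(t_1,\dots,t_r;\sigma)$ if

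$$\sigma(-1)^l\Delta\ge0\quad\text{on }[t_l,t_{l+1}],\qquad l=0,\dots,r.$$

A pair $F\ne G$ with $V(\mathrm{CCC})=r<\infty$ follows such a pattern, and $\sigma$ is then the first sign taken by its curve.

**Theorem 1.** *Let $m,n\ge1$.*

*(i) Fix a pattern and indices $1\le k_0<\dots<k_r\le N-1$. There are numbers $c_0,\dots,c_r$ with $(-1)^ic_i>0$, depending only on $N$, the points $t_l$ and the indices, such that*

$$\sigma\sum_{i=0}^r c_i\,\mu_{k_i}>0 \tag{2}$$

*for every pair $F\ne G$ that follows the pattern.*

*(ii) If $F\ne G$ and $V(\mathrm{CCC})=r<\infty$, then*

$$V(\mu)\le r,$$

*even if the zero entries of $\mu$ are given arbitrary signs. At most $r$ entries vanish. If $V(\mu)=r$, then $\mu$ and $\mathrm{CCC}$ take their signs in the same order.*

The bound is attained, and in large samples it becomes an equality.

**Proposition 2.** *(i) For any $m,n$ and any $1\le k_0<\dots<k_r\le N-1$, there is a pair with $V(\mathrm{CCC})=r$ for which $\mu_{k_0},\dots,\mu_{k_r}$ alternate strictly in sign.*

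*(ii) Fix $F,G$ with $V(F-G)=r<\infty$. Suppose that $N\to\infty$, that $\lambda$ stays bounded away from 0 and 1, and that the mesh of the grid tends to 0. Then the mean B-plot eventually has exactly $r$ sign changes.*

### 3.2. Examples and smooth components

Suppose that $F$ and $G$ are symmetric about a common point, so that $\mu_{N-k}=-\mu_k$. Model $\mathbb A_7$ of Ćmiel & Ledwina (2025) compares two centred normal laws, the second more dispersed, and has $r=1$. Applying (2) to the indices $k$ and $N-k$ shows that $\mu_k<0$ for every $k<N/2$ and $\mu_k>0$ for every $k>N/2$, whatever $m$ and $n$.

Their model $\mathbb A_9$ compares a standard normal $X$ with the law of $X|X|^{1.5}$ and has $r=3$. Its mean B-plot therefore changes sign at most once on each side of the centre.

The theorem also applies to the polynomial components of smooth rank tests, such as those of Janic-Wróblewska & Ledwina (2000). For scores $a(1),\dots,a(N)$, let $L(a)$ be the average score of the $X$'s minus that of the $Y$'s. Under $F=G$ it has mean zero.

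**Corollary 1.** *Let $F\ne G$ cross $r$ times, let $N\ge r+2$, and let $a_j$ be a polynomial of degree $j$. Then at least one of $L(a_1),\dots,L(a_{r+1})$ has nonzero mean.*

### 3.3. Variability of the bars and a confidence bound

Ćmiel & Ledwina (2025) stress that the asymptotic variance of $\widehat P_N$ is bounded. The next result gives bounds for every sample size. Put $\lambda_\wedge=\min(\lambda,1-\lambda)$.

**Proposition 3.** *For all continuous $F,G$, all $1\le k\le N-1$ and all $x>0$,*

$$\operatorname{Var}\widehat P_N(k/N)\le\frac1{4\lambda_\wedge},\qquad \operatorname{Var}\mathsf P_N(k/N)\le\frac1{\lambda(1-\lambda)},$$

$$P\bigl(|\widehat P_N(k/N)-\mu_k|\ge x\bigr)\le2e^{-2\lambda_\wedge x^2}.$$

*The first bound is attained when $m=n=k$. If $N\to\infty$ and $\lambda$ converges to a point of $(0,1)$, neither variance bound can be improved by a constant factor.*

Consider now $J$ independent replicates, each with sample sizes $m$ and $n$. For example, these may be subjects whose responses are recorded on different, unknown monotone scales. Ranks are computed within replicates. Let $\overline P$ be the average of the $J$ processes $\widehat P_N$. Let $\widehat r$ be the number of sign changes among those values $\overline P(p_j)$ for which

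$$|\overline P(p_j)|>\tau,\qquad \tau=\sqrt{\frac{\log(2D/\alpha)}{2J\lambda_\wedge}} .$$

**Corollary 2.** *If all replicates follow one pattern $(t_1,\dots,t_r;\sigma)$, then $P(\widehat r\le r)\ge1-\alpha$ for all $m,n,J$.*

The replicates may have different curves, since the coefficients in (2) depend only on the pattern. When $J$ grows with $m$ and $n$ fixed, $\overline P$ converges to a mean B-plot, which in general differs from $\eta\Delta$. Theorem 1 is what makes the conclusion about the populations valid.

## 4. Features that the mean B-plot can create

### 4.1. Comparison of two alternatives

A linear variation diminishing transform also preserves bounds on the number of crossings between two arbitrary curves. Here this holds for one crossing. For two crossings it fails at every smooth reference pair other than $F_0=G_0$.

**Theorem 2.** *Let $\Delta_0$ and $\mu^0$ correspond to a reference pair $(F_0,G_0)$, with the same $m$ and $n$.*

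*(i) If $V(\Delta-\Delta_0)\le1$, then $V(\mu-\mu^0)\le V(\Delta-\Delta_0)$.*

*(ii) Let $\min(m,n)\ge2$ and $\max(m,n)\ge3$. Suppose that $F_0$ and $G_0$ have positive, continuously differentiable densities near some point at which $F_0\ne G_0$. Then there are admissible $\Delta$, arbitrarily close to $\Delta_0$, with*

$$V(\Delta-\Delta_0)=2\qquad\text{and}\qquad V(\mu-\mu^0)\ge3.$$

### 4.2. Peaks

Peaks and troughs of $F-G$ correspond to crossings of the densities. Those of $\mu$ correspond to crossings of the rank distributions of $X_1$ and $Y_1$, because $\mu_k-\mu_{k-1}$ is $\eta$ times the difference between their probabilities of having rank $k$.

**Theorem 3.** *For every sufficiently large $m=n$, there are densities $f,g$ such that $f-g$ has the sign sequence $+,-,+,-$, while $(\mu_k-\mu_{k-1})_k$ contains the sign sequence $+,-,+,-,+,-$. Thus $F-G$ has two peaks and $\mu$ has at least three.*

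## 5. Discussion

Every sign change of an averaged B-plot, once simulation error is accounted for, requires a crossing of $F$ and $G$. This holds for any grid and any sample sizes. The reason is that both cdf's take the same value at a crossing. Each lobe of the P-P curve is therefore confined to a square on the diagonal, where the kernel in (1) is controlled by the Bernstein coefficients of one polynomial. Theorem 2 shows that this argument has no counterpart away from the diagonal.

The results have limits. Theorem 1 concerns expectations, and a single B-plot can cross zero through noise. The additional peak constructed in Theorem 3 is very small, so that theorem excludes a general guarantee without indicating a practical difficulty. We do not know whether a single peak of $F-G$ always gives a single peak of $\mu$.

## Appendix A: Two linear relatives of the mean B-plot

The Bernstein kernel is totally positive, so the vector $(\int b_{j,d}\,\phi)_{j=0}^d$ has at most $V(\phi)$ sign changes (Karlin 1968). This settles two related problems.

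For the ROC process, with $G_n$ the empirical cdf of the second sample,

$$E\Bigl\{\frac k{m+1}-G_n(X_{k:m})\Bigr\}=m\int_0^1 b_{k-1,m-1}(t)\,\{t-G(F^{-1}(t))\}\,dt .$$

The centring at $k/(m+1)$ matters. By Proposition 2 of Ćmiel & Ledwina (2025), the usual process, centred at $p$, has a null mean that changes sign at every point $k/(m+1)$.

Next, suppose that each of $N$ observations is independently assigned to the first population with probability $\lambda$. Then

$$ES_k-k\lambda=\lambda(1-\lambda)N(N-1)\int_0^1 b_{k-1,N-2}\,\Delta ,$$

and the increments in $k$ equal $\lambda(1-\lambda)N\int b_{k-1,N-1}\Delta'$. In this model neither crossings nor peaks are created. The phenomena of Section 4 thus come from fixing $m$ and $n$.

## Appendix B: Proofs

Throughout, $d=N-2$. We use Descartes' rule of signs: the number of positive roots of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes of its coefficients.

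**Proof of Proposition 1.** With $Y_{l:n}=\infty$ for $l>n$,

$$S_k=\sum_{j=1}^{\min(k,m)}\mathbf 1\{X_{j:m}<Y_{k-j+1:n}\}.$$

We may write $X_{j:m}=F^{-1}(U)$ and $Y_{l:n}=G^{-1}(U')$, where $U$ and $U'$ are independent with densities $m\,b_{j-1,m-1}$ and $n\,b_{l-1,n-1}$. Subtract the same expression under $F=G$, where $ES_k=k\lambda$. The terms with $k-j+1>n$ cancel, and the others sum to

$$ES_k-k\lambda=mn\iint_{(0,1)^2}\bigl[\mathbf 1\{F^{-1}(u)<G^{-1}(v)\}-\mathbf 1\{u<v\}\bigr]\pi_{k-1}(u,v)\,du\,dv .$$

Substitute $u=p+(1-\lambda)y$ and $v=p-\lambda y$. The Jacobian has modulus 1. Put $z=H^{-1}(p)$. If $y<\Delta(p)$, then $u<F(z)$ and $v>G(z)$, so $F^{-1}(u)<z<G^{-1}(v)$. If $y>\Delta(p)$, all these inequalities are reversed. The bracket therefore equals $\mathbf 1\{y<\Delta(p)\}-\mathbf 1\{y<0\}$ almost everywhere. Since $mn/\eta=N\eta$, (1) follows. $\square$

Theorem 1 rests on the following lemma.

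**Lemma.** *Let $0\le j_0<\dots<j_r\le d$ and $0=t_0<\dots<t_{r+1}=1$. There are $c_i$ with $(-1)^ic_i>0$ such that the function*

$$Q(x_1,\dots,x_d)=\sum_{i=0}^rc_i\,P(\xi_1+\dots+\xi_d=j_i),$$

*where the $\xi_h$ are independent Bernoulli$(x_h)$ variables, satisfies $(-1)^lQ>0$ on $(t_l,t_{l+1})^d$ for each $l=0,\dots,r$.*

**Proof.** The case $d=0$ is trivial, so let $d\ge1$.

*Step 1: choice of coefficients.* Choose $c\ne0$ so that

$$q(t)=Q(t,\dots,t)=\sum_ic_i\,b_{j_i,d}(t)$$

vanishes at $t_1,\dots,t_r$. In the variable $t/(1-t)$, the function $q(t)/(1-t)^d$ is a polynomial with at most $r+1$ terms and at least $r$ positive roots. By Descartes' rule, the $c_i$ alternate strictly, the roots are simple, and there are no others. Take $c_0>0$. Then $(-1)^lq>0$ on $(t_l,t_{l+1})$.

*Step 2: knot insertion.* The function $Q$ is symmetric and affine in each argument. Consider a nondecreasing list $s_1,\dots,s_M$ that begins with $d$ zeros and ends with $d$ ones, and form the sequence

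$$W_i=Q(s_i,\dots,s_{i+d-1}),\qquad 1\le i\le M-d+1.$$

For the list of just $d$ zeros and $d$ ones, this sequence consists of $c_0,\dots,c_r$ and zeros. It has $r$ sign changes.

Insert $t\in(0,1)$ into a list, between $s_h\le t\le s_{h+1}$. A window containing the new entry consists of $t$ and $s_{i+1},\dots,s_{i+d-1}$, where $h-d+1\le i\le h$. Since $s_i\le t\le s_{i+d}$, its value lies between $W_i$ and $W_{i+1}$. The other windows are old ones. Hence the new sequence is sampled, in order, from the piecewise linear interpolant of the old one, and it has no more sign changes.

Insert each of $t_1,\dots,t_r$ exactly $d$ times. The final sequence has at most $r$ sign changes. It runs, for $l=0,\dots,r$ in turn, through the blocks

$$\beta_{l,h}=Q(\underbrace{t_l,\dots,t_l}_{d-h},\underbrace{t_{l+1},\dots,t_{l+1}}_{h}),\qquad h=0,\dots,d.$$

Adjacent blocks share an endpoint, which equals $q(t_l)=0$.

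*Step 3: signs within a block.* If $x_i=(1-\theta_i)t_l+\theta_it_{l+1}$, then symmetry and affinity give

$$Q(x_1,\dots,x_d)=\sum_{h=0}^d\beta_{l,h}\,P(\zeta_1+\dots+\zeta_d=h), \tag{3}$$

where the $\zeta_i$ are independent Bernoulli$(\theta_i)$ variables. Take all $\theta_i=\theta$, and let $\theta\downarrow0$ and then $\theta\uparrow1$. By Step 1, the first and last nonzero entries of block $l$ both have sign $(-1)^l$.

The passages between blocks therefore account for $r$ sign changes. An entry of the opposite sign inside a block would add two more, contradicting Step 2. So $(-1)^l\beta_{l,h}\ge0$ for all $h$, and the block is not identically zero. On the open cube all the probabilities in (3) are positive, which proves the lemma. $\square$

**Proof of Theorem 1.** (i) Apply the lemma with $j_i=k_i-1$, and put

$$K(u,v)=\sum_ic_i\,\pi_{k_i-1}(u,v).$$

This is $Q$ evaluated with $m-1$ arguments equal to $u$ and $n-1$ equal to $v$. Hence $(-1)^lK>0$ on the square $(t_l,t_{l+1})^2$.

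By continuity $\Delta(t_l)=0$, so $u(t_l)=v(t_l)=t_l$. Let $p\in(t_l,t_{l+1})$. Monotonicity gives $(u(p),v(p))\in[t_l,t_{l+1}]^2$. The open segment joining this point to $(p,p)$ therefore lies in the open square. Consequently,

$$\sigma\int_0^{\Delta(p)}K\bigl(p+(1-\lambda)y,\;p-\lambda y\bigr)\,dy\ge0,$$

with strict inequality whenever $\Delta(p)\ne0$. Integrating over $p$ and using (1) gives (2).

(ii) By (2), there are no indices $k_0<\dots<k_r$ such that $\sigma(-1)^i\mu_{k_i}\le0$ for all $i$. If $r+2$ entries of $\mu$ alternated weakly, deleting the first or the last would produce such indices. So would $r+1$ zero entries, or $r$ sign changes beginning with the sign $-\sigma$. $\square$

**Proof of Proposition 2.** (i) Take smooth nonnegative bumps $\psi_0,\dots,\psi_r$ supported on disjoint, ordered subintervals of $(0,1)$. The matrix $M_{il}=\int b_{k_i-1,d}\,\psi_l$ is invertible. Otherwise, a nontrivial combination of $r+1$ Bernstein polynomials would vanish somewhere in each of the $r+1$ supports, contrary to Descartes' rule.

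Solve $\sum_lM_{il}a_l=(-1)^i$ and put $\Delta=\varepsilon\sum_la_l\psi_l$, which is admissible for small $\varepsilon>0$. Since $\pi_j(p,p)=b_{j,d}(p)$, formula (1) gives

$$\mu_{k_i}=N\eta\{(-1)^i\varepsilon+O(\varepsilon^2)\}.$$

These values alternate for small $\varepsilon$. By construction $V(\Delta)\le r$, and Theorem 1 forces equality.

(ii) We have $F-G=\Delta\circ H$, and $\Delta$ is Lipschitz with constant $1/\lambda_\wedge$. The Glivenko–Cantelli theorem and bounded convergence give

$$\sup_p|E\widehat P_N(p)/\eta-\Delta(p)|\to0.$$

Choose $z_0<\dots<z_r$ at which $F-G$ alternates strictly. For large $N$, the mean bars at the grid points nearest to $H(z_0),\dots,H(z_r)$ have the same signs. Theorem 1 gives the matching upper bound. If $F=G$, there is nothing to prove. $\square$

**Proof of Corollary 1.** Summation by parts gives

$$EL(a)=-\eta^{-1}\sum_{k=1}^{N-1}\{a(k+1)-a(k)\}\mu_k .$$

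By Theorem 1, $\mu\ne0$ and $V(\mu)\le r$. Hence some polynomial of degree at most $r$ has the sign of $\mu_k$ at every $k$ with $\mu_k\ne0$. It can be written as $a(k+1)-a(k)$ with $a$ of degree at most $r+1$, and then $EL(a)\ne0$. Finally, $L$ is linear and vanishes on constants. $\square$

**Proof of Proposition 3.** We use two standard facts about a function $T$ of $M$ independent blocks.

- If each $T_i$ does not depend on block $i$, then $\operatorname{Var}T\le\sum_iE(T-T_i)^2$ (Efron & Stein 1981; Steele 1986).
- If changing one block changes $T$ by at most 1, then $P(|T-ET|\ge x)\le2e^{-2x^2/M}$ (McDiarmid 1989).

Form $\min(m,n)$ pairs $(X_i,Y_i)$ and leave the remaining observations single. This gives $M=\max(m,n)$ blocks. Remove one block, and let $S'_j$ count the $X$'s among the $j$ smallest remaining observations.

If the block is a pair, then $S_k$ equals $S'_k$, $S'_{k-1}+1$, $S'_{k-1}$ or $S'_{k-2}+1$. These cases correspond to neither member, only $X_i$, only $Y_i$, or both being among the $k$ smallest. All four values belong to $\{S'_{k-1},S'_{k-1}+1\}$, and the same is true for a single observation.

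Taking $T_i=S'_{k-1}+1/2$ gives $\operatorname{Var}S_k\le M/4$. McDiarmid's inequality also applies. Since $M/\eta^2=1/\lambda_\wedge$, the first and third bounds follow.

For the second bound, treat each observation as its own block. Given the others, $S_k$ equals a value $s_i^-$ if observation $i$ is among the $k$ smallest, and a value $s_i^+$ otherwise, with $|s_i^--s_i^+|\le1$. Take $T_i=\theta s_i^-+(1-\theta)s_i^+$ with $\theta=k/N$. Then

$$\operatorname{Var}S_k\le k(1-\theta)^2+(N-k)\theta^2=k(N-k)/N,$$

which is the second bound.

For sharpness, assume $m\ge n$. Let $G$ be supported in a gap of $F$ that has $F$-mass $\rho$ to its left. Then $S_k$ is a $\mathrm{Bin}(m,\rho)$ variable clipped to $[k-n,k]$. With $\rho=1/2$ and $k=\lfloor N/2\rfloor$, its variance equals $m/4$ when $m=n$ and is asymptotic to $m/4$ in general. With $m\rho=k-k^{2/3}$, $k\to\infty$ and $k=o(N)$, its variance is asymptotic to $k$. $\square$

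**Proof of Corollary 2.** Apply McDiarmid's inequality to the $J\max(m,n)$ blocks just constructed, and take a union bound over the grid. With probability at least $1-\alpha$, every $\overline P(p_j)$ is within $\tau$ of its mean. On this event, each retained value has the sign of its mean.

If $F=G$ in every replicate, all means vanish and no value is retained. Otherwise, the average of the vectors $\mu$ satisfies (2), so it has at most $r$ sign changes. $\square$

For the remaining proofs, let $\Pi(p,y)$ be the vector $(\pi_0,\dots,\pi_d)$ evaluated at $(p+(1-\lambda)y,\,p-\lambda y)$. By (1),

$$\mu-\mu^0=N\eta\int_0^1\!\int_{\Delta_0(p)}^{\Delta(p)}\Pi(p,y)\,dy\,dp. \tag{4}$$

We also use the function $\psi(x)=(1-x^2)(5x^2-1)$ on $[-1,1]$, extended by zero. It satisfies

$$\int\psi=\int x\psi=0,\qquad A:=\int x^2\psi=\frac{32}{105},\qquad B:=\int\psi^2>0.$$

**Proof of Theorem 2.** (i) If $\Delta-\Delta_0$ has constant sign, the claim follows from (4). Otherwise, suppose that it changes from $+$ to $-$ at $p_0$; the other case is symmetric. Let $(u_0,v_0)$ be the common point of the two curves at $p_0$. The positive part of the region in (4) lies in $[0,u_0]\times[0,v_0]$, and the negative part lies in $[u_0,1]\times[v_0,1]$. Both have positive area, so $(u_0,v_0)\in(0,1)^2$.

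The ratio $\pi_j/\pi_{j-1}$ equals $e_j/e_{j-1}$, where $e_j$ is the elementary symmetric function of the odds of the $d$ trials. Its derivative in one of the odds has the sign of $\tilde e_{j-1}^2-\tilde e_j\tilde e_{j-2}$, computed from the other odds. This is nonnegative by Newton's inequalities.

Thus, for $k<l$, the ratio $\pi_{l-1}/\pi_{k-1}$ is nondecreasing in $u$ and in $v$. If $\theta>0$ is its value at $(u_0,v_0)$, then (4) gives

$$\mu_l-\mu_l^0\le\theta(\mu_k-\mu_k^0).$$

A negative entry cannot therefore be followed by a positive one.

(ii) Assume $m\ge3$ and $n\ge2$; the other case is symmetric. By hypothesis, there is a point $p_0$ near which the functions $u,v$ of the reference pair are twice continuously differentiable, with $u',v'>0$ and $u\ne v$. Put

$$\gamma(p)=\Pi(p,\Delta_0(p)),\qquad \nu=\partial_y\Pi(p_0,\Delta_0(p_0)).$$

We first show that $\gamma,\gamma',\gamma''$ at $p_0$, together with $\nu$, are linearly independent. Identify a vector with its generating polynomial in $z$, and write $s=z-1$ and $\ell_u=1+us$. Then $\Pi=\ell_u^{m-1}\ell_v^{n-1}$. Its value and its partial derivatives in $u$ and $v$ are nonzero multiples of

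$$\ell_u^{m-2}\ell_v^{n-2}\cdot\ell_u\ell_v,\qquad \ell_u^{m-2}\ell_v^{n-2}\cdot s\ell_v,\qquad \ell_u^{m-2}\ell_v^{n-2}\cdot s\ell_u .$$

These are independent because $u\ne v$. They span the same space as $\gamma,\gamma',\nu$, since $\lambda u'+(1-\lambda)v'=1$. Every element of this space is divisible by $\ell_u^{m-2}$. So is every term of $\gamma''$ except

$$(u')^2(m-1)(m-2)\,s^2\ell_u^{m-3}\ell_v^{n-1},$$

which is not. This proves independence.

A four-dimensional subspace projects bijectively onto some four coordinates, so it contains a vector with at least three sign changes. That property is preserved by small perturbations and by nonzero scalar multiplication. Hence there is a vector

$$\omega=a_0\gamma+a_1\gamma'+\tfrac12A\gamma''+\tfrac12a_3\nu,\qquad a_3\ne0,\qquad V(\omega)\ge3 .$$

For small $\delta>0$, define

$$\psi_\delta(x)=(1-x^2)\bigl(5x^2-1+\tfrac34a_0\delta^2+\tfrac{15}4a_1\delta x\bigr)\quad\text{on }[-1,1],$$

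extended by zero. Then $\int\psi_\delta=a_0\delta^2$, $\int x\psi_\delta=a_1\delta$ and $V(\psi_\delta)=2$. Put

$$\Delta(p)=\Delta_0(p)+h\,\psi_\delta\bigl((p-p_0)/\delta\bigr),\qquad h=a_3\delta^2/B.$$

The added slope is $O(\delta)$, so $\Delta$ is admissible. For $|p-p_0|\le\delta$ and $y=O(\delta^2)$,

$$\Pi(p,\Delta_0(p)+y)=\gamma+\gamma'(p-p_0)+\tfrac12\gamma''(p-p_0)^2+y\nu+o(\delta^2).$$

Substitution in (4) gives $\mu-\mu^0=N\eta h\delta^3\{\omega+o(1)\}$. For small $\delta$, this vector has at least three sign changes. $\square$

**Proof of Theorem 3.** Let $m=n$ and $a=n-1$. We begin with a flat-topped curve and perturb its centre.

*Step 1: the flat-topped curve.* Take $\Delta_0(p)=\min\{2p,\,1/2,\,2(1-p)\}$, with $H$ uniform on $[0,1]$. Only $X$'s fall in $[0,1/4]$, and only $Y$'s fall in $[3/4,1]$. Their numbers $K$ and $L$ are independent $\mathrm{Bin}(n,1/2)$ variables. The remaining observations are uniform on $[1/4,3/4]$.

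Given $K$ and $L$ with $K<k\le N-L$, the $k$th smallest observation is an $X$ with probability

$$\Theta=\frac{n-K}{N-K-L}.$$

Set $\Theta=1/2$ when the denominator vanishes. By symmetry, $E\Theta=1/2$. Hence, for $|k-n|\le n/4$,

$$\eta\,|\mu_k^0-\mu_{k-1}^0|\le P(K\ge k)+P(L>N-k)\le2e^{-n/8}. \tag{5}$$

*Step 2: the perturbation.* Put

$$\Delta(p)=\Delta_0(p)+h\,\psi\bigl((p-\tfrac12)/\delta\bigr),\qquad \delta=n^{-5},\quad \kappa=16a-8,\quad h=\kappa A\delta^2/B .$$

For large $n$ this curve is admissible. Since $\psi'(x)=4x(3-5x^2)$ on $(-1,1)$, the difference $f-g=\Delta'$ has the sign sequence $+,-,+,-$.

Every partial derivative of order $j$ of a coordinate of $\Pi$ is bounded by $(2N)^j$. Expanding (4) about $(p,y)=(1/2,1/2)$, and using $h=O(n\delta^2)$, gives

$$\mu-\mu^0=N\eta h\delta^3\Bigl\{\tfrac12A\,(\Pi_{pp}+\kappa\Pi_y)+O(n^3\delta)\Bigr\}, \tag{6}$$

uniformly over coordinates.

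*Step 3: the leading term.* Put $z=e^{i\theta}$, $\mathsf c=\cos(\theta/2)$ and $\mathsf s=\sin(\theta/2)$. The generating function of $\Pi$, multiplied by $z^{-a}$, is

$$\bigl[\{\mathsf c+i(2p-1)\mathsf s\}^2+y^2\mathsf s^2\bigr]^a .$$

At $(1/2,1/2)$, with $R=1-\frac34\mathsf s^2$, its derivatives are

$$\Pi_{pp}=-8a\,\mathsf s^2R^{a-1}-16a(a-1)\,\mathsf s^2\mathsf c^2R^{a-2},\qquad \Pi_y=a\,\mathsf s^2R^{a-1}.$$

Since $R-\mathsf c^2=\mathsf s^2/4$, our choice of $\kappa$ yields

$$\Pi_{pp}+\kappa\Pi_y=4a(a-1)\,\mathsf s^4R^{a-2}.$$

Here $\mu_k$ corresponds to the coefficient of $z^{k-n}$, and taking first differences multiplies the generating function by $1-z$.

Fix $t\in\mathbb R$ and let $j=\lfloor t\sqrt n\rfloor$. Substitute $\theta=x/\sqrt n$ and use $R\le\exp\{-3\theta^2/(4\pi^2)\}$ on $[-\pi,\pi]$. Dominated convergence gives

$$\frac{n^3}{2\pi}\int_{-\pi}^{\pi}(1-e^{i\theta})\,\mathsf s^4R^{a-2}e^{-ij\theta}\,d\theta\;\longrightarrow\;\frac1{32\pi}\int_{\mathbb R}(-ix)^5e^{-3x^2/16}e^{-itx}\,dx=\frac{\varphi^{(5)}(t)}{16},$$

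where $\varphi$ is the centred normal density with variance $3/8$.

The remainder in (6) is $O(n^{-2})$, and the bound in (5) is smaller than any power of $1/n$. Therefore, for $k=n+\lfloor t\sqrt n\rfloor$,

$$\mu_k-\mu_{k-1}=\frac{N\eta h\delta^3A}{8n}\bigl\{\varphi^{(5)}(t)+o(1)\bigr\}.$$

The function $\varphi^{(5)}$ takes the signs $+,-,+,-,+,-$ in this order. Choosing six corresponding values of $t$ completes the proof. $\square$
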